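\documentclass[a4paper,10pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Two Phase Transitions for Variable Importance in Quantile Regression Forests, and an Estimator That Has Neither}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable importance for a conditional quantile can be estimated by comparing the held-out pinball losses of two honest forests grown on subsamples of size $s\asymp n^\beta$. Nakamura and Shiraishi (2025) found that a bias of order $s/n$ dominates this estimator when $\beta>1/2$. We analyze the fluctuations around that bias, allowing the splits to depend arbitrarily on the responses in the structure sample. For $\beta<2/3$ the undersmoothed estimator is a deterministic shift of a $\sqrt n$-normal statistic with the oracle variance. At $\beta=2/3$ there is a second phase transition. Beyond it, unstable splits can produce fluctuations of order $(s/n)^{3/2}$ up to logarithms, this order is the worst possible, and no deterministic correction restores $\sqrt n$-inference. We then remove both transitions. A linear combination of pinball losses, evaluated at order statistics of draws from independent trees, is $\sqrt n$-normal around the true importance for every $\beta<1$, provided that the conditional density is smooth in the response and the approximation error of the trees is $o(n^{-1/4})$. Its coefficients are distribution-free, and it involves no density estimation.
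\end{abstract}

\section{Introduction}

A covariate may matter little for the center of a response distribution and a great deal for its tails. Quantile regression forests (QRF) \citep{Meinshausen,ATW} estimate such effects without a parametric model. The contribution of a group of covariates can then be measured by the increase in pinball risk when the group is withheld. Forest estimators of related quantile-oriented sensitivity indices were proposed by \citet{EM}.

Confidence intervals for a difference of risks are available when the fitted functions converge faster than $n^{-1/4}$ \citep{Williamson}. Forests grown on large subsamples need not do so, and \citet{ZW} report substantial undercoverage with forests in simulations. The closest work to ours is \citet{NS}, who study the plug-in QRF importance estimator with subsample size $s\asymp n^\beta$. Their Theorem~4 gives asymptotic normality for $\beta<1/2$. Their main result, Theorem~5, states that for $\beta>1/2$ the error multiplied by $n^{1-\beta}$ converges in probability to a constant. Their Proposition~3 subtracts an estimate of this constant. It covers $\beta<2/3$ for Lipschitz densities, under a hypothesis on the accuracy of the estimate that is left unverified.

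This leaves open how the estimator fluctuates around its bias, and whether inference is possible for $\beta$ near one. There is also a technical obstacle. The arguments of \citet{NS} treat the forest weights as functions of the covariates alone. In an honest forest, however, a response used for estimation in one tree is used for splitting in another. We allow this dependence throughout, and prove three results.

First, we show that the plug-in error is the sum of a deterministic bias, the oracle sampling error, and a remainder. Under undersmoothing the remainder is $O_p\{(s\log n/n)^{3/2}\}+o_p(n^{-1/2})$. This holds for every honest axis-aligned splitting rule and needs no continuity of the conditional density.

Second, we show that the exponent $3/2$ cannot be improved, even in a Gaussian model with one covariate. There are therefore three regimes:
\begin{itemize}
\item For $\beta<1/2$, the estimator is $\sqrt n$-normal around the true importance.
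\item For $1/2\le\beta<2/3$, it has the same normal limit after a deterministic shift.
\item For $\beta>2/3$, the excess risk of the forest can itself fluctuate by more than $n^{-1/2}$, and then no deterministic shift suffices.
\end{itemize}

Third, we construct an estimator that uses the same splitting rule and subsample size but is subject to neither threshold. For densities that are smooth in the response it gives valid Wald intervals for every $\beta<1$, as long as the squared approximation error of the trees is $o(n^{-1/2})$.

Section~2 fixes notation. Section~3 studies the excess risk of a single forest. Section~4 contains the three theorems, and Section~5 discusses their scope. Proofs are in the appendices.

\section{Preliminaries and Definitions}

\subsection{Variable Importance for Quantiles}

Let $Z=(X,Y)\in[0,1]^p\times\mathbb R$, where $X$ has an arbitrary law $P_X$. Fix $\tau\in(0,1)$ and $S\subset\{1,\dots,p\}$, and put $\rho_\tau(u)=u(\tau-\one\{u<0\})$. Write $F(y|x)$, $f(y|x)$ and $q(x)$ for the conditional distribution function, density and $\tau$-quantile. A subscript $-S$ marks the corresponding objects for the pair $(X_{-S},Y)$, in which the coordinates in $S$ are deleted.

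\begin{definition}[Variable Importance]
Let $\ell(Z)=\rho_\tau(Y-q_{-S}(X_{-S}))-\rho_\tau(Y-q(X))$. The importance of $S$ is $V=\E\,\ell(Z)$, and the oracle variance is $\sigma^2=\Var\ell(Z)$.
\end{definition}

We assume $0<\sigma^2<\infty$. Each assumption below is imposed on both $(X,Y)$ and $(X_{-S},Y)$.

\begin{assumption}[Data Regularity]\label{a:data}
There are positive constants $c_0,r_0,K$ such that, for all $x$, $f(\cdot|x)\le K$ everywhere and $f(y|x)\ge c_0$ when $|y-q(x)|\le2r_0$.
\end{assumption}

\begin{assumption}[Smoothness of Order $\eta>0$ in the Response]\label{a:smooth}
For all $x$, the derivatives of $f(\cdot|x)$ of orders $0,\dots,\lceil\eta\rceil-1$ are bounded by $K$. The last is H\"older with exponent $\eta-\lceil\eta\rceil+1$ and constant $K$.
\end{assumption}

Assumption~\ref{a:smooth} is used only where stated.

\subsection{Local Excess Risk}

Let $I_x=[q(x)-r_0,q(x)+r_0]$, and let $t^\circ$ be the point of $I_x$ nearest to $t$. The identity $\rho_\tau(Y-t)-\rho_\tau(Y-q)=\int_q^t(\one\{Y\le y\}-\tau)\,dy$ gives
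\begin{equation}\label{eq:H}
\begin{split}
H_x(t)&:=\E[\rho_\tau(Y-t^\circ)-\rho_\tau(Y-q(x))\mid X=x]\\
&=\int_{I_x}(F(y|x)-\tau)\bigl(\one\{y<t\}-\one\{y<q(x)\}\bigr)\,dy .
\end{split}
\end{equation}
Truncation to $I_x$ is used only in the proofs. The estimators are not truncated.

\section{Asymptotic Theory for Quantile Regression Forests}

\subsection{Estimator and Forest Construction}

The training sample consists of $n$ independent copies of $Z$. A tree uses disjoint, uniformly chosen index sets $A$ and $A'$, each of size $m=s/2$. A finite recursive axis-aligned partition is computed from the observations in $A$, taken in random order, and from an independent random seed. The splitting rule is otherwise arbitrary.

Let $L(x)$ be the smallest node that contains $x$ and at least one $X_i$ with $i\in A'$. This is the leaf of $x$ unless that leaf has no estimation point. Define
\[
W_i(x)=\frac{\one\{i\in A',\ X_i\in L(x)\}}{\#\{j\in A':X_j\in L(x)\}},
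\qquad G(y|x)=\sum_iW_i(x)\one\{Y_i\le y\}.
\]
The forest $\hat F$ is the average of $B$ such trees, drawn independently given the data. The QRF estimator is $\hat q(x)=\inf\{y:\hat F(y|x)\ge\tau\}$, which minimizes the weighted pinball loss.

Write $\E_*$ for expectation given the training data. The infinite forest is $F_\infty=\E_*G$, and its mean is $\bar F=\E G$. We measure approximation error by
\[
\epsilon^2=\sup_x\E\sum_iW_i(x)\,d(x,X_i)^2,\qquad d(x,x')=\sup_y|F(y|x)-F(y|x')|,
\]
taking the larger of the values for the full and restricted trees. If $F(y|x)$ is Lipschitz in $x$ uniformly in $y$, then $\epsilon$ is at most a constant times $\sup_x(\E\operatorname{diam}^2L(x))^{1/2}$. It may be much smaller, since the width of a leaf in irrelevant directions does not count.

\subsection{Assumptions}

\begin{assumption}[Honest Forest]\label{a:forest}
The trees are constructed as above, $s\asymp n^\beta$ with $0<\beta<1$, $B\ge n$, and $\epsilon\log n\to0$.
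\end{assumption}

Throughout we use the notation
\[
v=\frac sn,\qquad w=v\log n,\qquad\delta=\sqrt w+\epsilon,\qquad e_n=\sqrt{\frac{\log n}{n}} .
\]
By \emph{undersmoothing} we mean $\epsilon^2=o(v)$. Inequalities are asserted for large $n$. The constants $c$, $C$ and those implicit in $\lesssim$ do not depend on $n$ or $x$.

\subsection{Concentration of the Excess Risk}

\begin{lemma}[Tree Weights]\label{l:weights}
Under Assumptions \ref{a:data} and \ref{a:forest}:
\begin{enumerate}
\item[(i)] $|\bar F-F|\le\epsilon$, and $\bar F(\cdot|x)$ has a density $\bar f\le K$ with $\bar f\ge c_0/2$ on $I_x$.
\item[(ii)] Removing $i$ from $A'$ changes $G(y|x)$ by at most $W_i(x)$.
\item[(iii)] The variable $\kappa=\max_i\int W_i\,dP_X$ satisfies $\E\kappa^2\lesssim(\log n/s)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Local Concentration]\label{l:local}
Under Assumptions \ref{a:data} and \ref{a:forest}, for each $x$ there is an event $\Omega_x$ of probability at least $1-n^{-10}$ on which:
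\begin{enumerate}
\item[(i)] $|F_\infty(\Lambda|x)-\bar F(\Lambda|x)|\lesssim\sqrt{w\bar F(\Lambda|x)}+w$ for every interval $\Lambda$;
\item[(ii)] $\sup_y|\hat F-F_\infty|\lesssim e_n$, $\ \sup_y|F_\infty-F|\lesssim\delta$, and $|\hat q(x)-q(x)|\lesssim\delta$;
\item[(iii)] for every $t\ge0$, the set $\{y\in I_x:|F_\infty(y|x)-\tau|\le t\}$ has length at most $C(t+w)$.
\end{enumerate}
\end{lemma}

The next result is the main step in the analysis of the plug-in estimator.

\begin{proposition}[Concentration of the Excess Risk]\label{p:conc}
Let $T=\int H_x(\hat q(x))\,dP_X(x)$. Under Assumptions \ref{a:data} and \ref{a:forest}, $\E T\lesssim\delta^2$ and
\[
\E|T-\E T|\lesssim\delta^2\sqrt w+\frac{\delta\log n}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
See Appendix~A. An observation affects a tree locally when it fills a leaf, and possibly everywhere when it helps to choose a split. We bound these two effects separately.
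\end{proof}

\section{Asymptotic Analysis for Variable Importance}

Let $Z_i'=(X_i',Y_i')$, $i\le n$, be an independent evaluation sample. The plug-in estimator of \citet{NS} and the oracle sampling error are
\[
\hat V=\frac1n\sum_{i=1}^n\bigl\{\rho_\tau(Y_i'-\hat q_{-S}(X'_{i,-S}))-\rho_\tau(Y_i'-\hat q(X_i'))\bigr\},
\qquad \xi_n=\frac1n\sum_{i=1}^n\ell(Z_i')-V .
\]
By the central limit theorem, $\sqrt n\,\xi_n\xrightarrow{d}\mathcal N(0,\sigma^2)$.

\subsection{Asymptotic Normality up to $\beta=2/3$}

\begin{theorem}[Expansion at Every Subsampling Rate]\label{t:plugin}
Under Assumptions \ref{a:data} and \ref{a:forest}, the deterministic sequence $b_n=\E T_{-S}-\E T$ is $O(\delta^2)$, and
\begin{equation}\label{eq:main}
\hat V-V=b_n+\xi_n+O_p(\delta^2\sqrt w)+o_p(n^{-1/2}).
\end{equation}
In particular, if $\beta<2/3$ and $s\epsilon^4\log n\to0$, then
\[
\sqrt n(\hat V-V-b_n)\xrightarrow{d}\mathcal N(0,\sigma^2).
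\]
For $\beta<2/3$, undersmoothing implies this condition on $\epsilon$.

If Assumption~\ref{a:smooth} also holds with some $\eta\le1$, then
\begin{equation}\label{eq:bias}
\E T=\int\frac{\E\{F_\infty(q(x)|x)-\tau\}^2}{2f(q(x)|x)}\,dP_X(x)+O\bigl(\delta^{2+\eta/(1+\eta)}+\delta e_n\bigr),
\end{equation}
and likewise for $\E T_{-S}$.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}[The First Transition]
Suppose that undersmoothing holds and that $v^{-1}\Var F_\infty(q(x)|x)\to\tau(1-\tau)\zeta(x)$ for each $x$, with a corresponding limit $\zeta_{-S}$ for the restricted forest. These ratios are bounded by $1/4$. For $\beta>1/2$, \eqref{eq:main}, \eqref{eq:bias} and dominated convergence give
\[
\frac ns(\hat V-V)\xrightarrow{p}\frac{\tau(1-\tau)}2\,
\E\left[\frac{\zeta_{-S}(X_{-S})}{f_{-S}(q_{-S}(X_{-S})|X_{-S})}-\frac{\zeta(X)}{f(q(X)|X)}\right].
\]
This is the conclusion of Theorem~5 of \citet{NS}, with $\zeta$ in the role of their variance scaling function. Theorem~\ref{t:plugin} does not need $\zeta$ to exist. Our conventions are more demanding than theirs in two respects: we take $B\ge n$, and $\epsilon$ is a root mean square instead of a mean.
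\end{remark}

\subsection{A Second Phase Transition ($\beta>2/3$)}\label{s:example}

For $\beta>2/3$ and under undersmoothing, Theorem~\ref{t:plugin} gives $\hat V-V-b_n=O_p\{(v\log n)^{3/2}\}$. A single greedy split is enough to attain this order, up to logarithms.

Let $p=1$, $S=\{1\}$ and $\tau=1/2$. Let $X$ be uniform on $[0,1]$, and let
\begin{equation}\label{eq:model}
Y=(1+X)(X-\tfrac12+\varepsilon),\qquad\varepsilon\sim\mathcal N(0,1)\text{ independent of }X .
\end{equation}
Each tree splits the root at $t=1/3$ or $t=2/3$, whichever has the larger gradient criterion
\[
\Delta(t)=\frac{n_1n_2}{m^2}(\bar\rho_1-\bar\rho_2)^2 .
\]
Here $n_1,n_2$ count the structure points in the two children. The quantities $\bar\rho_1,\bar\rho_2$ are the fractions of their responses that do not exceed the median of the structure sample. This is the criterion of \citet{ATW} that \citet{NS} adopt.

Each child is then bisected at midpoints to a common depth, chosen so that the leaves of the longer child have width $h\asymp(\log n)^4/s$. The restricted trees have no covariate and consist of one leaf.

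\begin{theorem}[Limiting Distribution for $\beta>2/3$]\label{t:second}
Let $2/3<\beta<1$ and $B\ge n$. This model and forest satisfy Assumptions \ref{a:data}--\ref{a:forest} for every $\eta$, and undersmoothing holds. There are deterministic sequences $b_n'$ and $\omega_n\asymp v^{3/2}/(\log n)^4$ such that
\[
\frac{\hat V-V-b_n'}{\omega_n}\xrightarrow{d}\mathcal N(0,1).
\]
Since $\sqrt n\,\omega_n\to\infty$, for every deterministic sequence $t_n$ and every $C<\infty$,
\[
\PP\bigl(|\hat V-t_n-V|\le Cn^{-1/2}\bigr)\to0 .
\]
\end{theorem}

\begin{proof}
See Appendix~C. The fraction of trees that split at $1/3$ fluctuates on the scale $\sqrt v$. It changes the variance of the forest at a positive fraction of all points simultaneously, so averaging over $x$ does not remove it.
\end{proof}

\begin{remark}[Limits of Analytic Bias Correction]
Proposition~3 of \citet{NS} subtracts $n^{\beta-1}\hat C$, where $\hat C$ is assumed to be within $o_p(n^{1/2-\beta})$ of a constant. Such a correction is deterministic up to $o_p(n^{-1/2})$. By Theorem~\ref{t:second}, it cannot be valid for all honest forests when $\beta>2/3$. Adding further deterministic terms or assuming more smoothness does not help.
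\end{remark}

\subsection{Removing Both Transitions by Rank Calibration}

Trees grown on disjoint subsamples are independent. If we draw one response from the leaf of $x$ in each of them, we obtain an independent sample from $\bar F(\cdot|x)$, whatever the splitting rule. After the probability integral transform, its order statistics have known beta laws. We use these laws to cancel the excess risk to any prescribed order.

\subsubsection{The Estimator}

Let $J=\lfloor n/s\rfloor$, fix an integer $M\ge2$, and put $r_j=\lceil\tau J+(j-1)\sqrt J\rceil$ for $j=1,\dots,M+1$. Let $U_{(r)}$ be the $r$th order statistic of $J$ independent uniform variables. Define coefficients $c_1,\dots,c_{M+1}$ by
\begin{equation}\label{eq:moments}
\sum_{j=1}^{M+1}c_j\,\E(U_{(r_j)}-\tau)^l=\one\{l=0\},\qquad l=0,\dots,M .
\end{equation}
Since $\E U_{(r)}^l=\prod_{i=0}^{l-1}(r+i)/(J+1+i)$, this is an explicit linear system that involves only $\tau$, $J$ and $M$.

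\begin{lemma}[Calibration Coefficients]\label{l:coef}
For large $J$, the system \eqref{eq:moments} has a unique solution, and $\sum_j|c_j|=O(1)$.
\end{lemma}

The estimator is computed in three steps.
\begin{enumerate}
\item Divide the training sample into $J$ disjoint blocks of size $s$. Grow one honest tree $G_b$ on each block, using independent seeds.
\item For each evaluation point $X_i'$, draw one response from each $G_b(\cdot|X_i')$, independently over $b$ and $i$. Sort the draws as $Y^*_{i,(1)}\le\dots\le Y^*_{i,(J)}$. Do the same with restricted trees to obtain $Y^{*,-S}_{i,(r)}$.
\item Let $\tilde V$ and $\tilde\sigma^2$ be the sample mean and variance of
\[
\tilde\ell_i=\sum_{j=1}^{M+1}c_j\Bigl\{\rho_\tau\bigl(Y_i'-Y^{*,-S}_{i,(r_j)}\bigr)-\rho_\tau\bigl(Y_i'-Y^*_{i,(r_j)}\bigr)\Bigr\},\qquad i\le n .
\]
\end{enumerate}
The signed coefficients are applied to the losses, and not to the predictions. Cancelling bias by signed combinations goes back to the generalized jackknife \citep{SGO}. \citet{BSY} use a related weighting of nearest-neighbor ranks to estimate entropy.

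\subsubsection{Restoration of Asymptotic Normality}

\begin{theorem}[Inference for All $\beta<1$]\label{t:rank}
Suppose that Assumptions \ref{a:data}--\ref{a:forest} hold and $M\ge\eta+1$; the value of $B$ plays no role. Then
\begin{equation}\label{eq:rank}
\tilde V-V=\xi_n+O_p\bigl(v^{1+\eta/2}+\epsilon^2\bigr)+o_p(n^{-1/2}),\qquad\tilde\sigma^2\xrightarrow{p}\sigma^2 .
\end{equation}
If $\epsilon=o(n^{-1/4})$ and $\beta<(1+\eta)/(2+\eta)$, then
\begin{equation}\label{eq:wald}
\sqrt n(\tilde V-V)/\tilde\sigma\xrightarrow{d}\mathcal N(0,1).
\end{equation}
In particular, suppose that Assumption~\ref{a:smooth} holds for every $\eta$, with $K$ depending on $\eta$. Then \eqref{eq:wald} holds for every $\beta<1$ at which $\epsilon=o(n^{-1/4})$, with $M=\lfloor1/(1-\beta)\rfloor+1$.
\end{theorem}

\begin{proof}
See Appendix~D.
\end{proof}

\begin{remark}
The bound $(1+\eta)/(2+\eta)$ also appears in Proposition~3 of \citet{NS}. Their smoothness condition is $|f(q+t|x)-f(q|x)|\le L|t|^\eta$, which for $\eta>1$ forces the derivative of the density to vanish at the quantile. For a general smooth density their range is therefore $\beta<2/3$. Assumption~\ref{a:smooth} has no such restriction, and Theorem~\ref{t:rank} needs no estimate of a density or of $\zeta$.

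We do require $\epsilon^2=o(n^{-1/2})$, which their proposition does not list. Its proof, however, needs the bias expansion to be accurate to $o(n^{-1/2})$, whereas their Theorem~5 supplies only $o(s/n)$.
\end{remark}

\section{Discussion}

\subsection{The Choice of Subsample Size}

Suppose that $\epsilon=O(s^{-\gamma})$ and that the densities are smooth in the response. Theorem~\ref{t:plugin} justifies uncorrected plug-in inference for $1/(4\gamma)<\beta<1/2$, a range that is empty unless $\gamma>1/2$. Theorem~\ref{t:rank} covers $1/(4\gamma)<\beta<1$, which requires only $\gamma>1/4$. For cubical leaves and Lipschitz dependence on $x$ one has $\gamma=1/p$, so the admissible dimensions increase from $p=1$ to $p\le3$.

In model \eqref{eq:model}, the calibrated interval has asymptotically nominal coverage at every $\beta\in(2/3,1)$. With the same splitting rule, every deterministically shifted plug-in interval of width $O(n^{-1/2})$ has coverage tending to zero.

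\subsection{Relation to Semi-Parametric Theory}

Higher-order influence functions \citep{Robins08,CS} and double cross-fitting \citep{NR,McClean} relax the $n^{-1/4}$ requirement for smooth functionals of regression functions. \citet{EG} give orthogonal moments for functionals of conditional distributions, subject to remainder conditions. Rank calibration estimates no derivative of the functional. The $n^{-1/4}$ requirement falls only on the approximation error, while the stochastic scale $\sqrt{s/n}$ may decay at any polynomial rate.

Theorem~\ref{t:plugin} is related to stability arguments for estimates of test error \citep{Bayle}. The mechanism behind Theorem~\ref{t:second} is the averaging of an unstable decision, studied by \citet{BY}. To our knowledge, the resulting threshold $2/3$ for forest importance has not been identified before.

\subsection{Future Directions}

Theorem~\ref{t:second} is a worst-case statement. We have not determined which commonly used forests attain it, and at $\beta=2/3$ our bounds leave logarithmic factors unresolved. The normal limits exclude the null case $\sigma^2=0$. The signed coefficients may be large when $M$ is large, so the finite-sample behavior of $\tilde V$ remains to be studied.

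\begin{thebibliography}{99}\small
\bibitem[Athey et al.(2019)]{ATW} S. Athey, J. Tibshirani and S. Wager. Generalized random forests. \emph{Ann. Statist.} 47, 2019.
\bibitem[Bayle et al.(2020)]{Bayle} P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation confidence intervals for test error. \emph{NeurIPS}, 2020.
\bibitem[Berrett et al.(2019)]{BSY} T. Berrett, R. Samworth and M. Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.} 47, 2019.
\bibitem[Boucheron et al.(2005)]{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem[Boucheron et al.(2013)]{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[B\"uhlmann and Yu(2002)]{BY} P. B\"uhlmann and B. Yu. Analyzing bagging. \emph{Ann. Statist.} 30, 2002.
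\bibitem[Chernozhukov and Shi(2026)]{CS} V. Chernozhukov and C. Shi. Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523, 2026.
\bibitem[Elie-Dit-Cosaque and Maume-Deschamps(2021)]{EM} K. Elie-Dit-Cosaque and V. Maume-Deschamps. Random forest based quantile oriented sensitivity analysis indices estimation. arXiv:2102.12735, 2021.
\bibitem[Escanciano and Gazzei(2026)]{EG} J. C. Escanciano and G. Gazzei. Debiasing functionals of conditional distributions. arXiv:2610.38529, 2026.
\bibitem[Hoeffding(1948)]{H48} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem[Hoeffding(1963)]{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem[McClean et al.(2024)]{McClean} A. McClean, S. Balakrishnan, E. Kennedy and L. Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175, 2024.
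\bibitem[Meinshausen(2006)]{Meinshausen} N. Meinshausen. Quantile regression forests. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem[Nakamura and Shiraishi(2025)]{NS} T. Nakamura and H. Shiraishi. Asymptotic theory and phase transitions for variable importance in quantile regression forests. arXiv:2511.23212, 2025.
\bibitem[Newey and Robins(2018)]{NR} W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
\bibitem[Robins et al.(2008)]{Robins08} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.
\bibitem[Schucany et al.(1971)]{SGO} W. Schucany, H. Gray and D. Owen. On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 1971.
\bibitem[Soloff et al.(2024)]{SBW} J. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25, 2024.
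\bibitem[van der Vaart(1998)]{vdV} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Wager and Athey(2018)]{WA} S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem[Williamson et al.(2023)]{Williamson} B. Williamson, P. Gilbert, N. Simon and M. Carone. A general framework for inference on algorithm-agnostic variable importance. \emph{J. Amer. Statist. Assoc.} 118, 2023.
\bibitem[Zhao and Williamson(2026)]{ZW} Y. Zhao and B. Williamson. Bridging extrinsic and intrinsic variable importance. arXiv:2608.00247, 2026.
\end{thebibliography}

\appendix

\section{Proofs for Section 3}

\subsection{Standard Tools}

\begin{enumerate}
\item[(T1)] Let $U$ be a complete U-statistic of order $r$ in $N$ i.i.d.\ observations, with kernel in $[0,1]$. It obeys the Chernoff bounds for a mean of $\lfloor N/r\rfloor$ independent copies of its kernel \citep[Section 5]{H63}. Hence, with probability at least $1-2e^{-t}$,
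\[
|U-\E U|\lesssim\sqrt{(\E U)\,tr/N}+tr/N .
\]
Its variance is at most $r/N$ times that of the kernel. After subtracting its H\'ajek projection, this factor improves to $(r/N)^2$ \citep{H48,WA}.

\item[(T2)] If $R$ is a function of independent variables and $R_i$ does not depend on the $i$th one, then $\Var R\le\sum_i\E(R-R_i)^2$. This is the Efron--Stein inequality \citep[Theorem 3.1]{BLM}.

\item[(T3)] Given $m\le n$ independent draws from $P_X$, with probability at least $1-n^{-10}$ every rectangle containing at most $k$ of them has $P_X$-measure at most $C(k+\log n)/m$, simultaneously for all $k$. This follows from the relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{BBL}.
\end{enumerate}

We also use the following inequality, a form of which underlies the stability theorem of \citet{SBW}. For any function $g$ of a uniformly chosen $m$-subset $A$,
\begin{equation}\label{eq:bessel}
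\sum_{i=1}^n\Cov_*(g,\one\{i\in A\})^2\le\frac mn\Var_*g .
\end{equation}
To see this, note that the covariance matrix of the inclusion indicators has operator norm at most $m/n$. If $\gamma$ is the vector of covariances in \eqref{eq:bessel}, then $\|\gamma\|^2=\Cov_*(g,\sum_i\gamma_i\one\{i\in A\})\le\|\gamma\|\{(m/n)\Var_*g\}^{1/2}$.

\subsection{Proof of Lemma \ref{l:weights}}

(i) Honesty of a single tree gives $\bar F(y|x)=\E\sum_iW_i(x)F(y|X_i)$. This proves the two upper bounds. If $d(x,x')<c_0r_0$, then $F(q(x)-r_0|x')<\tau<F(q(x)+r_0|x')$. Hence $|q(x')-q(x)|\le r_0$, and $f(\cdot|x')\ge c_0$ on $I_x$. By Markov's inequality, the expected total weight of all other points is at most $\epsilon^2/(c_0r_0)^2\le1/2$.

(ii) If $W_i(x)=0$, nothing changes. If $W_i(x)=1$, the bound is trivial. Otherwise $L(x)$ is unchanged, and one of its $1/W_i(x)$ points is removed from an empirical distribution function.

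(iii) If $W_i(x)\ge1/k$, then $x$ lies in a node that contains $X_i$ and at most $k$ estimation points. The nodes containing $X_i$ are nested, so $\{W_i\ge1/k\}$ lies in a single such rectangle. On the event in (T3), for all $i$,
\[
\int W_i\,dP_X\le\frac1m+\sum_{k<m}\frac{P_X(W_i\ge1/k)}{k(k+1)}\lesssim\frac{\log n}{m}.
\]
Off that event, use $\kappa\le1$. \qed

\subsection{Proof of Lemma \ref{l:local}}

For a fixed interval $\Lambda$, $F_\infty(\Lambda|x)$ is a complete U-statistic of order $s$. Partition the line into $n$ intervals of $\bar F$-mass $1/n$, and apply (T1) to all unions of consecutive intervals. Any interval lies between two such unions whose masses differ by at most $2/n\lesssim w$. This proves (i).

Given the data, apply Hoeffding's inequality to the $B\ge n$ trees at each of the $n$ responses. This bounds $\hat F-F_\infty$. The bound on $F_\infty-F$ follows from (i) and Lemma~\ref{l:weights}(i). The bound on $\hat q$ then follows from $e_n\le\delta\to0$ and $f\ge c_0$ on $I_x$.

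For $y<y'$ in $I_x$, (i) and $\bar f\ge c_0/2$ give $F_\infty(y'|x)-F_\infty(y|x)\ge c(y'-y)-Cw$. This proves (iii). \qed

\subsection{Proof of Proposition \ref{p:conc}}

The bound on $\E T$ follows from $0\le H_x(t)\le K(t^\circ-q(x))^2/2$ and Lemma~\ref{l:local}.

\paragraph{Step 1: Smoothing the threshold.}
Let $\chi$ equal one on $(-\infty,\tau-w]$, equal zero on $[\tau+w,\infty)$, and be linear in between. For a conditional distribution function $F'$, put
\[
\mathcal T(F')=\int\!\!\int_{I_x}(F(y|x)-\tau)\bigl\{\chi(F'(y|x))-\one\{y<q(x)\}\bigr\}\,dy\,dP_X(x).
\]
By \eqref{eq:H}, $T$ is the same integral with $\one\{\hat F<\tau\}$ in place of $\chi(F')$. On $\Omega_x$, this indicator differs from $\chi(F_\infty)$ only where $|F_\infty-\tau|\le w+Ce_n$. That set has length $O(w+e_n)$, and $|F-\tau|\lesssim\delta$ on it. The inner integrals are always bounded, so
\begin{equation}\label{eq:smooth}
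\E|T-\mathcal T(F_\infty)|\lesssim\delta(w+e_n).
\end{equation}

\paragraph{Step 2: Deleting an observation.}
The function $F_{(i)}=\E_*[G\mid i\notin A\cup A']$ does not depend on $Z_i$, and $|F_\infty-F_{(i)}|\le v\le w$. Define the random measure
\[
\mu_x(dy)=\one_{\Omega_x}\,w^{-1}|F(y|x)-\tau|\,\one\{y\in I_x,\ |F_\infty(y|x)-\tau|\le2w\}\,dy .
\]
It does not depend on $i$, and its mass is at most $C\delta$ by Lemma~\ref{l:local}. Since $\chi$ is $w^{-1}$-Lipschitz,
\begin{equation}\label{eq:delete}
|\mathcal T(F_\infty)-\mathcal T(F_{(i)})|\le\iint|F_\infty-F_{(i)}|\,d\mu_x\,dP_X+C\int\one_{\Omega_x^c}\,dP_X .
\end{equation}
The last term contributes $O(n^{-9})$ to the sum in (T2). Put $G_A=\E_*[G\mid A]$, and write $F_\infty-F_{(i)}=g_i+u_i$, where
\[
g_i=\E_*G_A-\E_*[G_A\mid i\notin A],\qquad
u_i=\E_*[G\mid i\notin A]-\E_*[G\mid i\notin A\cup A'].
\]

\paragraph{Step 3: The effect through the splits.}
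We have $g_i=\Cov_*(G_A,\one\{i\in A\})/(1-m/n)$. Thus \eqref{eq:bessel} gives, at every $(x,y)$,
\[
\sum_ig_i^2\le2v\,\E_*(G_A-F)^2 .
\]
Fix $A$ and condition on the observations $Z_A$ in it. Then $G_A(y|x)$ is a U-statistic of order $m$ in the other $n-m$ observations. By the argument for Lemma~\ref{l:local}(i), it is within $C\sqrt w$ of its conditional mean uniformly in $y$, except with probability $n^{-10}$. That mean is within $\E[\sum_iW_i(x)d(x,X_i)\mid Z_A]$ of $F(y|x)$. Jensen's inequality now gives $\E\sup_y(G_A-F)^2\lesssim\delta^2$. By Cauchy--Schwarz and the bound on the mass of $\mu_x$,
\[
\E\sum_i\Bigl(\iint|g_i|\,d\mu_x\,dP_X\Bigr)^2\lesssim\delta^2\int\E\sup_y\sum_ig_i^2\,dP_X\lesssim v\delta^4 .
\]

\paragraph{Step 4: The effect through the leaves.}
Given $i\notin A$, the event $i\in A'$ has probability $m/(n-m)\le v$. Therefore
\[
|u_i|\le v\,\bigl|\E_*[G\mid i\in A']-\E_*[G\mid i\notin A\cup A']\bigr| .
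\]
Couple the two conditional laws by replacing $i\in A'$ with a uniformly chosen $j\notin A\cup A'$, keeping the partition fixed. By Lemma~\ref{l:weights}(ii), the two trees differ by at most the weight of $i$ in the first plus the weight of $j$ in the second. Hence
\[
\int\sup_y|u_i|\,dP_X\le v\bigl(\E_*[\kappa\mid i\in A']+\E_*[\kappa\mid i\notin A\cup A']\bigr).
\]
The observations are i.i.d., so the law of $\kappa$ does not depend on the index sets. By Lemma~\ref{l:weights}(iii), the right side has second moment $O\{(\log n/n)^2\}$. It follows that
\[
\E\sum_i\Bigl(\iint|u_i|\,d\mu_x\,dP_X\Bigr)^2\lesssim\frac{\delta^2(\log n)^2}{n}.
\]
By (T2) and \eqref{eq:delete}, $\Var\mathcal T(F_\infty)\lesssim v\delta^4+\delta^2(\log n)^2/n$. Combine this with \eqref{eq:smooth} and $\delta w\le\delta^2\sqrt w$. \qed

\section{Proof of Theorem \ref{t:plugin}}

By Lemma~\ref{l:local} and a union bound, with probability tending to one $\hat q(X_i')\in I_{X_i'}$ for every $i$. We may therefore replace $\hat q$ by $\hat q^\circ$. Given the forest, the variables $\rho_\tau(Y_i'-\hat q^\circ(X_i'))-\rho_\tau(Y_i'-q(X_i'))$ are i.i.d.\ with mean $T$. Their variance is at most $\int(\hat q^\circ-q)^2\,dP_X$, whose expectation is $O(\delta^2)$. The same holds for the restricted forest, so
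\begin{equation}\label{eq:eval}
\hat V-V=\xi_n+T_{-S}-T+O_p(\delta n^{-1/2}).
\end{equation}
Proposition~\ref{p:conc} and $\delta\log n\to0$ give \eqref{eq:main}. The normal limit follows from
\[
n\delta^4w\lesssim n^{3\beta-2}(\log n)^3+s\epsilon^4\log n .
\]
Under undersmoothing, $s\epsilon^4=o(n^{3\beta-2})$.

It remains to prove \eqref{eq:bias}. Put $\nu=\eta/(1+\eta)\le\min(\eta,1/2)$ and $f_x=f(q(x)|x)$. The function $\bar F-F$ is bounded by $\epsilon$ and has an $\eta$-H\"older derivative in $y$. Hence $|\bar f-f|\le2\epsilon/t+2Kt^\eta$ for all $t>0$, which gives $|\bar f-f|\lesssim\epsilon^\nu$.

Work on $\Omega_x$. Lemma~\ref{l:local}(i) bounds every atom of $F_\infty(\cdot|x)$ by $Cw$, so $|F_\infty(\hat q|x)-\tau|\lesssim w+e_n$. Applied to the interval between $q$ and $\hat q$, it also gives
\[
F_\infty(\hat q|x)-F_\infty(q|x)=\bar F(\hat q|x)-\bar F(q|x)+O(\delta^{3/2})=f_x(\hat q-q)+O(\delta^{1+\nu}).
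\]
Thus $f_x(\hat q-q)=\tau-F_\infty(q|x)+O(\delta^{1+\nu}+e_n)$. Substitute this into $H_x(\hat q)=f_x(\hat q-q)^2/2+O(\delta^{2+\eta})$, take expectations, and integrate over $x$. The complement of $\Omega_x$ contributes $O(n^{-10})$. \qed

\section{Proof of Theorem \ref{t:second}}

Here $q(x)=(1+x)(x-1/2)$ and $f_x=f(q(x)|x)=\{\sqrt{2\pi}(1+x)\}^{-1}$. Assumptions \ref{a:data} and \ref{a:smooth} hold for these Gaussian densities and for their mixture. The marginal median is zero and $\ell$ is bounded and nonconstant, so $0<\sigma^2<\infty$. A given leaf has no estimation point with probability at most $\exp\{-c(\log n)^4\}$. Hence $\epsilon\lesssim h$, which gives Assumption~\ref{a:forest} and undersmoothing.

For the restricted forest, $F_\infty$ is the empirical distribution function, so $T_{-S}=O_p(e_n^2)$. By \eqref{eq:eval},
\begin{equation}\label{eq:exreduce}
\hat V-V=-T+O_p(n^{-1/2}).
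\end{equation}
Put
\[
\lambda=\frac1{nh}\asymp\frac{v}{(\log n)^4},\qquad a=\sqrt{\lambda\log n}.
\]
Note that $h+v^2=o(\lambda)$ and $e_n\le a$.

Both possible partitions refine the grid of cells of width $h$. Partition~1, with root split $1/3$, halves the cells in $[0,1/3]$. Partition~2 halves the cells in $[2/3,1]$. Let $F^{(k)}(\cdot|x)$ be the empirical distribution function of all training responses in the leaf of $x$ in partition $k$, and let
\[
F_\alpha=\alpha F^{(1)}+(1-\alpha)F^{(2)},\qquad\alpha\in[0,1].
\]
Let $D$ be the indicator that a tree chooses partition~1, and put $\hat\alpha=\E_*D$.

By Bernstein's inequality, with probability tending to one every half-cell contains $(1+O(a))/(2\lambda)$ training points. In Steps 2 and 3 we condition on covariates with this property. Apply Bernstein's inequality again, over all leaves and a grid of intervals as in Lemma~\ref{l:local}. With probability tending to one, for all $x$ and all $y<y'$ in $I_x$,
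\begin{equation}\label{eq:cells}
\sup_y|F_\alpha(y|x)-F(y|x)|\lesssim a,\qquad F_\alpha(y'|x)-F_\alpha(y|x)\ge c(y'-y)-Ca^2 .
\end{equation}
This holds first for $\alpha\in\{0,1\}$, and then for all $\alpha$ by convexity.

\paragraph{Step 1: The proportion of each root split.}
Let $\PP_m$ be the empirical law of a structure sample and $\hat y$ its median response. Then
\[
\Delta(t)=\frac{\{\PP_m(X\le t,Y\le\hat y)-\PP_m(X\le t)\PP_m(Y\le\hat y)\}^2}{\PP_m(X\le t)\,\PP_m(X>t)} .
\]
The population value of the expression in braces is $\int_0^t\{\Phi(1/2-x)-1/2\}\,dx$, where $\Phi$ is the standard normal distribution function. It takes the same value $a_0>0$ at $t=1/3$ and $t=2/3$. The population denominator is $2/9$ at both points.

Use the linear expansion of the sample median, stochastic equicontinuity for rectangles \citep[Corollary 21.5 and Lemma 19.24]{vdV}, and the delta method. They give
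\[
\Delta(1/3)-\Delta(2/3)=\PP_m\psi+o_p(m^{-1/2}),
\]
where $\psi$ is bounded and centered, and has the form
\[
\psi(x,y)=9a_0\bigl(c'-\one\{1/3<x\le2/3\}\bigr)\one\{y\le0\}+\psi_0(x)
\]
for a constant $c'$ and a function $\psi_0$. The coefficient of $\one\{y\le0\}$ is nonzero on a set of positive measure, so $\Var\psi>0$.

By the central limit theorem and uniform integrability,
\[
\E D\to\tfrac12,\qquad\Cov(D,\sqrt m\,\PP_m\psi)\to\{\Var\psi/(2\pi)\}^{1/2}.
\]
Let $g(z)$ be the conditional mean of $D-\E D$ given that one specified structure observation equals $z$. The covariance above equals $\sqrt m\,\E[g\psi]$. Therefore $c\le m\Var g\le\Var D\le1/4$.

The variable $\hat\alpha$ is a U-statistic of order $m$, so (T1) gives
\[
\hat\alpha-\E D=\frac mn\sum_{i=1}^ng(Z_i)+O_p(v).
\]
The linear term has variance $\varsigma_n^2\asymp v$, and its summands are bounded by $v=o(\varsigma_n)$. Hence
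\begin{equation}\label{eq:alpha}
(\hat\alpha-\E D)/\varsigma_n\xrightarrow{d}\mathcal N(0,1).
\end{equation}

\paragraph{Step 2: The excess risk of a fixed mixture.}
For a large constant $C_1$, define
\[
T(\alpha)=\int_0^1\!\!\int_{|y-q(x)|\le C_1a}(F(y|x)-\tfrac12)\bigl(\one\{F_\alpha(y|x)<\tfrac12\}-\one\{y<q(x)\}\bigr)\,dy\,dx .
\]
On the event \eqref{eq:cells}, extending the inner integral to $I_x$ does not change it.

Consider $x<1/3$, and let $N_1$ and $N_2$ be the counts in its half-cell and cell. The squared weights of $F_\alpha(\cdot|x)$ sum to $\alpha^2/N_1+(1-\alpha^2)/N_2$. Treating the other two thirds in the same way, this sum is $\lambda u_\alpha(x)(1+O(a))$, where
\[
u_\alpha(x)=1+\alpha^2\one\{x<1/3\}+(1-\alpha)^2\one\{x>2/3\}.
\]
Given the covariates, $F_\alpha(q(x)+t|x)$ is a sum of independent terms of size $O(\lambda)$. For $|t|\le C_1a$, its mean is $1/2+f_xt(1+O(a))+O(h)$ and its variance is $\lambda u_\alpha(x)(1+O(a))/4$. The Berry--Esseen theorem gives, uniformly in $x$, $t$ and $\alpha$,
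\[
\PP\bigl(F_\alpha(q(x)+t|x)<\tfrac12\bigm|X_1,\dots,X_n\bigr)=\Phi\Bigl(-\frac{2f_xt}{\sqrt{\lambda u_\alpha(x)}}\Bigr)+O(a).
\]
Integrate over $t$. The Gaussian tails beyond $C_1a$ contribute $O(a^3)$ when $C_1$ is large. The conditional mean of $T(\alpha)$ is therefore $\lambda\phi(\alpha)+O(a^3)$, where
\[
\phi(\alpha)=\int_0^1\frac{u_\alpha(x)}{8f_x}\,dx=\frac{\sqrt{2\pi}}8\Bigl\{\frac32+\frac7{18}\alpha^2+\frac{11}{18}(1-\alpha)^2\Bigr\}.
\]
Given the covariates, the $1/h$ cells make independent contributions to $T(\alpha)$, each of size $O(ha^2)$. Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:fixed}
\max_{\alpha\in\{0,1/n,\dots,1\}}|T(\alpha)-\lambda\phi(\alpha)|=O_p\bigl(a^3+a^2\sqrt{h\log n}\bigr)=O_p(a^3)+o_p(n^{-1/2}),
\end{equation}
because $a^2\sqrt{h\log n}=a\log n/\sqrt n$.

\paragraph{Step 3: Comparing the forest with a mixture.}
Fix the data, a point $x$ and $k\in\{1,2\}$. Let $\mathcal L$ be the set of training indices in the leaf of $x$ in partition $k$. Put $N=|\mathcal L|$ and $N_A=|\mathcal L\cap A|$. Since $vN\asymp(\log n)^4$, outside a subsampling event of probability $n^{-10}$ we have $N_A\le vN$ and $\mathcal L\cap A'\ne\emptyset$.

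Given $A$ and $|\mathcal L\cap A'|\ge1$, the set $\mathcal L\cap A'$ is a uniform subset of $\mathcal L\setminus A$. Its empirical distribution function therefore has conditional mean
\[
F^{(k)}(y|x)-\frac1{N-N_A}\sum_{i\in\mathcal L}\one\{i\in A\}\bigl(\one\{Y_i\le y\}-F^{(k)}(y|x)\bigr).
\]
Replacing $N-N_A$ by $N$ costs $O(v^2)$. Multiply by $D$ for $k=1$ and by $1-D$ for $k=2$, add, and take $\E_*$. The terms $\one\{Y_i\le y\}-F^{(k)}(y|x)$ sum to zero over $\mathcal L$, so only the covariances $\gamma_i=\Cov_*(D,\one\{i\in A\})$ remain:
\[
\sup_y|F_\infty-F_{\hat\alpha}|(y|x)\lesssim v^2+\lambda\sum_{i:\,X_i\text{ in the cell of }x}|\gamma_i| .
\]
By \eqref{eq:bessel}, $\sum_i\gamma_i^2\le v$. The last term is thus $O(\sqrt{v\lambda})$ at every $x$, and its integral is $O(\sqrt{v/n})$.

Hoeffding's inequality over all half-cells and responses gives $\sup_{x,y}|\hat F-F_\infty|\lesssim e_n$ with probability tending to one. Let $\alpha'$ be $\hat\alpha$ rounded to the grid in \eqref{eq:fixed}, and put $R(x)=\sup_y|\hat F-F_{\alpha'}|(y|x)$. Then $R(x)\lesssim a$ and $\int R\lesssim a^2+e_n$.

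The indicators $\one\{\hat F<1/2\}$ and $\one\{F_{\alpha'}<1/2\}$ differ only where $|F_{\alpha'}-1/2|\le R(x)$. By \eqref{eq:cells}, this part of $I_x$ has length $O(R(x)+a^2)$, and $|F-1/2|\lesssim a$ on it. Hence $|T-T(\alpha')|\lesssim a^3+ae_n$. With \eqref{eq:fixed}, this gives
\[
T=\lambda\phi(\hat\alpha)+O_p(a^3)+o_p(n^{-1/2}).
\]

\paragraph{Step 4: Conclusion.}
We have $\phi'(1/2)=-\sqrt{2\pi}/36\ne0$. Set $b_n'=-\lambda\phi(\E D)$ and $\omega_n=|\phi'(1/2)|\lambda\varsigma_n\asymp v^{3/2}/(\log n)^4$. Then $a^3/\omega_n\asymp(\log n)^{-1/2}$. Also $n^{-1/2}=o(\omega_n)$, because $\beta>2/3$. The limit law follows from \eqref{eq:exreduce}, \eqref{eq:alpha} and the delta method.

Convergence to a continuous distribution function is uniform. Intervals of length $o(\omega_n)$ therefore have vanishing probability, wherever they are placed. \qed

\section{Proofs of Lemma \ref{l:coef} and Theorem \ref{t:rank}}

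\subsection{Proof of Lemma \ref{l:coef}}

Hoeffding's inequality gives $\PP(\sqrt J|U_{(r_j)}-\tau|>t)\le2\exp\{-2(t-C)_+^2\}$. Hence
\begin{equation}\label{eq:beta}
\E|U_{(r_j)}-\tau|^l\lesssim J^{-l/2}\quad\text{for each fixed real }l>0 .
\end{equation}
Moreover, $\sqrt J(U_{(r_j)}-\tau)$ converges with all its moments to $\mathcal N(j-1,\tau(1-\tau))$. Multiply equation $l$ of \eqref{eq:moments} by $J^{l/2}$, which leaves the right side unchanged. Entry $(l,j)$ of the resulting matrix converges to a monic polynomial of degree $l$ in $j$. The limiting matrix has a nonzero Vandermonde determinant, so the inverses exist and are bounded for large $J$. \qed

\subsection{Two Auxiliary Lemmas}

\begin{lemma}\label{l:pb}
Let $N$ be a sum of at most $J$ independent Bernoulli variables whose means $z_b$ satisfy $\sum_bz_b(1-z_b)\ge cJ$. Then, for every integer $r$,
\[
|\PP(N=r)-\PP(N=r-1)|\lesssim J^{-1}\exp\bigl(-|r-\E N|/\sqrt J\bigr).
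\]
\end{lemma}

\begin{proof}
Let $t=\pm J^{-1/2}$ have the sign of $r-\E N$, and put $\omega=e^{t+\mathrm i\theta}$. The difference equals $(2\pi)^{-1}\int_{-\pi}^\pi(1-\omega)\omega^{-r}\E\omega^N\,d\theta$. Exponential tilting by $t$ changes each Bernoulli variance by a bounded factor. The identity $|1-z+ze^{\mathrm i\theta}|^2=1-2z(1-z)(1-\cos\theta)$ then gives $|\E\omega^N|\le e^{-c'J\theta^2}\E e^{tN}$. Finally, $\E e^{t(N-r)}\le\exp(1/8-|r-\E N|/\sqrt J)$ and $|1-\omega|\lesssim J^{-1/2}+|\theta|$. Integrate over $\theta$.
\end{proof}

For $z\in[0,1]^J$, let $p_r(z)$ be the probability that a sum of independent Bernoulli variables with means $z_1,\dots,z_J$ is less than $r$. Put $\Psi=\sum_jc_jp_{r_j}$. This function is symmetric, and affine in each coordinate. The next lemma shows that the cancellation in \eqref{eq:moments} survives when the trees sample from different distributions.

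\begin{lemma}\label{l:cancel}
Fix $x$ and let $M\ge\eta+1$. Let $F_1,\dots,F_J$ be mixtures of the laws $F(\cdot|x')$, and put $\bar d=J^{-1}\sum_b\sup_y|F_b(y)-F(y|x)|$. Under Assumptions \ref{a:data} and \ref{a:smooth},
\[
\Bigl|\int_{I_x}(F(y|x)-\tau)\bigl\{\Psi(F_1(y),\dots,F_J(y))-\one\{y<q(x)\}\bigr\}\,dy\Bigr|\lesssim\bar d^{\,2}+J^{-1-\eta/2}.
\]
\end{lemma}

\begin{proof}
Write $u=F(y|x)$, so that $dy\le du/c_0$ on $I_x$.

Suppose first that $\bar d>J^{-1/2}$. Hoeffding's inequality gives
\[
|p_{r_j}(F_1(y),\dots,F_J(y))-\one\{y<q(x)\}|\le\exp\{-2J(|u-\tau|-C\bar d)_+^2\}.
\]
Since $\sum_jc_j=1$ and $\sum_j|c_j|=O(1)$, the integral is $O(\bar d^{\,2})$.

Now suppose that $\bar d\le J^{-1/2}$. Put $\Delta_b=F_b-F(\cdot|x)$ and $\bar\Delta=J^{-1}\sum_b\Delta_b$. Let $k=\sum_jc_jk_j$, where $k_j$ is the density of $U_{(r_j)}$. Then $\Psi(u,\dots,u)=\int_u^1k$. By symmetry, Taylor's formula at $(u,\dots,u)$ reads
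\begin{equation}\label{eq:taylor}
\Psi(F_1(y),\dots,F_J(y))=\int_u^1k-k(u)\bar\Delta(y)+R(y).
\end{equation}
We bound the contributions of the three terms.

\emph{The remainder.} On $I_x$, both $u$ and $1-u$ are at least $c_0r_0$. Every point $z$ of the Taylor segment thus satisfies $\sum_bz_b(1-z_b)\ge J\{u(1-u)-\bar d\}\ge cJ$ and $|\sum_bz_b-Ju|\le\sqrt J$. The pure second derivatives of $p_r$ vanish. A mixed second derivative is $\PP(N=r-1)-\PP(N=r-2)$, where $N$ sums the other $J-2$ Bernoulli variables. Lemma~\ref{l:pb} gives
\[
|R(y)|\lesssim\Bigl(\sum_b|\Delta_b(y)|\Bigr)^2J^{-1}e^{-\sqrt J|u-\tau|}\le J\bar d^{\,2}e^{-\sqrt J|u-\tau|}.
\]
Its integral against $|u-\tau|\,dy$ is $O(\bar d^{\,2})$.

\emph{The first term.} Call a polynomial \emph{null} if it has degree at most $M$ and vanishes at $\tau$. By \eqref{eq:moments}, null polynomials integrate to zero against $k$.

Let $Q$ be the quantile function of $F(\cdot|x)$. The interval $F(I_x|x)$ contains $[\tau-c_0r_0,\tau+c_0r_0]$, and on it $Q$ has bounded H\"older norm of order $1+\eta$. Together with the indicator $\one\{y<q(x)\}$, the first term in \eqref{eq:taylor} contributes $\int_0^1H_x(Q(u))k(u)\,du$. Near $\tau$, the derivative of $H_x\circ Q$ is $(u-\tau)Q'(u)$. Since $M\ge\lceil\eta\rceil+1$, expanding $Q'$ shows that $H_x\circ Q$ is a null polynomial with bounded coefficients plus $O(|u-\tau|^{2+\eta})$. This extends to all of $(0,1)$ because $H_x$ is bounded. By \eqref{eq:beta}, the contribution is $O(J^{-1-\eta/2})$.

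\emph{The linear term.} Its contribution is $-\int_0^1g(u)k(u)\,du$, where
\[
g(u)=(u-\tau)\,\bar\Delta(Q(u))\,Q'(u)\,\one\{u\in F(I_x|x)\}.
\]
On $F(I_x|x)$, the function $\bar\Delta\circ Q$ is bounded by $\bar d$ and has bounded H\"older norm of order $1+\eta$. Replace $Q'$ by its Taylor polynomial at $\tau$, at a cost of $O(\bar d\,|u-\tau|^{1+\eta})$. Then replace $\bar\Delta\circ Q$ by its Taylor polynomial, at a cost of $O(|u-\tau|^{2+\eta})$. Dropping the indicator and all terms of degree above $M$ also costs $O(|u-\tau|^{2+\eta})$. What remains is null. By \eqref{eq:beta} and $\bar d\le J^{-1/2}$, the contribution is $O(J^{-1-\eta/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{t:rank}}

We treat the full model. The restricted model is handled in the same way, and no independence between the two is needed.

\paragraph{Step 1: The evaluation sample.}
At a fixed $x$, the $J$ draws are unconditionally i.i.d.\ from $\bar F(\cdot|x)$. By Lemma~\ref{l:weights}(i) and Hoeffding's inequality, each selected order statistic lies outside $I_x$ with probability at most $2e^{-cJ}$. Since $ne^{-cJ}\to0$, we may truncate all of them at all evaluation points. After truncation, Lemma~\ref{l:weights}(i) and \eqref{eq:beta} bound their mean squared distance from $q(x)$ by $C(J^{-1}+\epsilon^2)\lesssim\delta^2$.

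The variables
\[
\sum_jc_j\,\rho_\tau\bigl(Y_i'-(Y^*_{i,(r_j)})^\circ\bigr)-\rho_\tau(Y_i'-q(X_i'))
\]
therefore have second moment $O(\delta^2)$. Given the trees they are i.i.d., and by \eqref{eq:H} their mean is
\[
\tilde T=\int\!\!\int_{I_x}(F(y|x)-\tau)\bigl\{\Psi(G_1(y|x),\dots,G_J(y|x))-\one\{y<q(x)\}\bigr\}\,dy\,dP_X(x).
\]
It follows that
\begin{equation}\label{eq:rankeval}
\tilde V-V=\xi_n+\tilde T_{-S}-\tilde T+O_p(\delta n^{-1/2}).
\end{equation}
It also follows that $n^{-1}\sum_i\{\tilde\ell_i-\ell(Z_i')\}^2\xrightarrow{p}0$, which proves $\tilde\sigma^2\xrightarrow{p}\sigma^2$.

\paragraph{Step 2: The mean given the partitions.}
Let $\mathcal G$ be generated by the index sets, the seeds, the structure observations and the estimation covariates of all $J$ trees. The blocks are disjoint, so no estimation response enters any partition. Given $\mathcal G$, these responses are independent with laws $F(\cdot|X_i)$. The trees are then independent, with means $F_b(y|x)=\sum_iW_{bi}(x)F(y|X_i)$, where $W_{bi}$ are the weights of tree $b$.

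Since $\Psi$ is affine in each coordinate, $\E[\Psi(G_1,\dots,G_J)\mid\mathcal G]=\Psi(F_1,\dots,F_J)$. Jensen's inequality gives $\E\bar d^{\,2}\le\epsilon^2$ at every $x$. By Lemma~\ref{l:cancel},
\begin{equation}\label{eq:rankmean}
\E\bigl|\E[\tilde T\mid\mathcal G]\bigr|\lesssim\epsilon^2+J^{-1-\eta/2}.
\end{equation}

\paragraph{Step 3: The variance given the partitions.}
Replace one estimation response $Y_i$ of tree $b$ by zero. This changes $\tilde T$ by at most $\int W_{bi}\Gamma_b\,dP_X$, where
\[
\Gamma_b(x)=\int_{I_x}|F(y|x)-\tau|\,\bigl|\partial_b\Psi(G_1(y|x),\dots,G_J(y|x))\bigr|\,dy .
\]
The function $\Gamma_b$ depends only on the other trees.

Given those trees, $-\partial_bp_r$ is the probability that $y$ lies between the $(r-1)$th and $r$th order statistics of their $J-1$ draws. Unconditionally, $\bar F(\cdot|x)$ maps these to order statistics $U'_{(r-1)},U'_{(r)}$ of $J-1$ independent uniform variables. On $I_x$ we have $dy\le(2/c_0)\,d\bar F$ and $|F-\tau|\le|\bar F-\tau|+\epsilon$. Jensen's inequality gives
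\[
\E\Gamma_b(x)^2\lesssim\sum_j\E\Bigl[\bigl(U'_{(r_j)}-U'_{(r_j-1)}\bigr)^2\bigl(|U'_{(r_j)}-\tau|+|U'_{(r_j-1)}-\tau|+\epsilon\bigr)^2\Bigr]\lesssim\frac{\delta^2}{J^2}.
\]
The last step uses Cauchy--Schwarz, the argument for \eqref{eq:beta}, and the fact that a uniform spacing has fourth moment $O(J^{-4})$.

Let $\kappa_b=\max_i\int W_{bi}\,dP_X$. Since $\sum_iW_{bi}=1$, Cauchy--Schwarz gives
\[
\sum_i\Bigl(\int W_{bi}\Gamma_b\,dP_X\Bigr)^2\le\kappa_b\int\Gamma_b^2\,dP_X .
\]
The two factors on the right are independent. By (T2), applied given $\mathcal G$, and Lemma~\ref{l:weights}(iii),
\begin{equation}\label{eq:rankvar}
\E\Var(\tilde T\mid\mathcal G)\lesssim J\cdot\frac{\log n}{s}\cdot\frac{\delta^2}{J^2}\lesssim\frac{\delta^2\log n}{n}=o(n^{-1}).
\end{equation}

\paragraph{Step 4: Conclusion.}
Since $J\asymp1/v$, equations \eqref{eq:rankeval}--\eqref{eq:rankvar} prove \eqref{eq:rank}. We have $v^{1+\eta/2}=o(n^{-1/2})$ exactly when $(2+\eta)(1-\beta)>1$, that is, when $\beta<(1+\eta)/(2+\eta)$. Slutsky's theorem then gives \eqref{eq:wald}. For the last assertion, take $\eta=M-1$ and note that $(M+1)(1-\beta)>1$. \qed

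\end{document}
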